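# When Representations Line Up: One-Dimensional Limits of Rich Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective theory of van Rossem and Saxe treats a network as an expressive smooth encoder followed by an expressive smooth decoder, and predicts the distance between two representations learned from small weights. Two points always lie on a line, so the theory cannot say how many dimensions a larger dataset will occupy. Here we show that the answer can be one, whatever the rank of the targets. We study gradient flow on the squared loss as the initial scale $\delta$ of the weights into and out of a hidden layer tends to zero. We assume that the decoder initially predicts the target mean and that the initial input-output correlation has a simple top singular value. For a linear hidden layer inside an analytic, expressive network, and almost every arbitrarily small loss-dependent perturbation of the encoder's learning rates, we prove a dichotomy. Either the largest weights reached during training diverge as $\delta\to0$, or training reaches zero loss and the final representations converge to a line. When the fit is nondegenerate, the collapse extends to wide layers with smooth activations. For a linear layer with fixed input features and unperturbed gradient flow, such a fit leaves the other dimensions at sharp powers of $\delta$. Finally, for weakly nonlinear, locally elastic decoders, orthonormal inputs and targets separated along their first principal axis, we prove the collapse without perturbation or divergence and compute all pairwise distances.

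## 1. Introduction

Networks trained from small weights learn representations that reflect the task. Much of what is known about their geometry comes from linear networks, where the hidden layer acquires one dimension after another until it has as many as the targets. It is natural to expect something similar of nonlinear networks.

The theory of van Rossem and Saxe (2024) supports this expectation. They split a network at a hidden layer into two arbitrary smooth maps, assume these are highly expressive, and linearize them around a pair of datapoints. At small initial weights they obtain the law

$$\|h_2-h_1\|^2=\sqrt{\tau_y/\tau_h}\;\|x_2-x_1\|\,\|y_2-y_1\|, \tag{1}$$

in which the architecture enters only through two effective learning rates. They leave the extension to larger datasets open. Applied to every pair among $N$ equidistant inputs with equidistant targets, (1) gives a simplex of dimension $N-1$.

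Expressivity, however, has a consequence that two points cannot reveal. An expressive decoder can produce any targets from distinct points on a line. It may therefore finish the task with the first hidden dimension before the second has had time to grow. We ask whether training actually does this. Our contributions are:

- In Section 2, we keep the smooth maps unlinearized and reduce training from small weights to one trajectory of a network with a single hidden neuron. If that trajectory fits the data, the representation in a linear hidden layer ends on a line, given analyticity or a nondegeneracy condition. The latter also covers wide nonlinear layers.
- In Section 3, we prove our main result. In an analytic, expressive network, this trajectory is unbounded or fits the data, for almost every small perturbation of the encoder's learning rates.
- In Section 4, we find the size of the remaining dimensions after a nondegenerate fit. We also solve a class of locally elastic decoders under ordinary gradient flow. The resulting $N$-point law agrees with (1) for two inputs of equal norm and can differ sharply from it for three.

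All results use the two standing assumptions of Section 2.1. We do not exclude unbounded trajectories in general, and the main theorem requires the perturbation of learning rates.

### 1.1 Related Work

**Saddle-to-saddle dynamics.** The closest results are due to Li, Luo and Lyu (2021) and Jacot et al. (2021). They show that linear networks leave the origin along a rank-one path, and they describe a greedy process that adds a rank whenever the current path ends short of a minimum. Our reduction adapts their escape argument. Zhang, Saxe and Latham (2025) identify invariant low-width manifolds in general architectures, and obtain the bound $O(\delta^{1-\lambda_2/\lambda_1})$ for the linearized escape. Bantzis, Simon and Jacot (2025) and Rawal and DeWeese (2026) analyze the first escape in deep nonlinear networks. Our question is where the first path ends when the decoder is expressive.

**Low-dimensional codes.** Jing et al. (2020) and Sun et al. (2021) observe that linear layers inside an autoencoder lower its latent rank, and the latter suggest using this to estimate intrinsic dimension. Jacot (2023) shows that minimum-norm networks of very large depth can fit finite data through a one-dimensional bottleneck. Súkeník et al. (2024) and Garrod et al. (2026) find that depth favors low-rank alternatives to neural collapse. The mechanism here needs neither a norm penalty nor large depth.

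**Avoiding saddles.** Gradient descent avoids strict saddles from almost every initialization (Lee et al., 2016). That result does not apply to our limit, because almost all initializations converge to the same path up to rotation. We instead perturb the metric, an idea going back to Smale (1961), and show that perturbing it on one weight matrix is enough.

**Local elasticity.** Van Rossem and Saxe motivate their theory by the observation that an update at one point barely affects dissimilar points (He and Su, 2020). We use an exact version of this property. The resulting decoder resembles the spiky-smooth kernels of Haas et al. (2023).

## 2. The Model

### 2.1 Keeping the Smooth Maps

Let $(x_i,y_i)_{i=1}^N$ be a dataset with $y_i\in\mathbb R^m$ and target mean $\bar y$. We single out a hidden layer of width $d$ and write

$$h(x)=\sigma\big(A\,\Phi_\phi(x)\big),\qquad f(x)=G_\psi\big(B\,h(x)\big).$$

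The features $\Phi_\phi(x)\in\mathbb R^p$ and the decoder $G_\psi:\mathbb R^q\to\mathbb R^m$ are arbitrary smooth maps with finitely many parameters. We call the network *analytic* if $\Phi$ and $G$ are real analytic. The activation $\sigma$ is smooth and acts entrywise, with $\sigma(0)=0$ and $\sigma'(0)=1$. The effective theory behind (1) corresponds to affine $\Phi$, $\sigma=\mathrm{id}$ and $G_\psi(z)=\psi+z$.

Write $\omega=(\phi,\psi)$, $W=\binom{A^\top}{B}$ and $\theta=(\omega,W)$. With residuals $r_i=y_i-f(x_i)$ and loss $L=\frac12\sum_i\|r_i\|^2$, training is

$$\dot\omega=-\nabla_\omega L,\qquad \dot B=-\nabla_BL,\qquad \dot A=-(\nabla_AL)\,P(L). \tag{2}$$

The *schedule* $P$ holds the encoder's learning rates. It is a $C^2$ function of the loss, valued in symmetric $p\times p$ matrices, with $\frac12I\preceq P\preceq2I$. We require $P(L_0)=I$, where $L_0=\frac12\sum_i\|y_i-\bar y\|^2$. Ordinary gradient flow is $P\equiv I$.

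Let $\theta_\delta(t)$ be the solution starting from $(\omega_0,\delta W_0)$, where $W_0$ has independent standard Gaussian entries. Thus the two Jacobians of the effective theory start small, while the other parameters start at a fixed value. Throughout we assume:

- **(A1)** $G_{\psi_0}(0)=\bar y$. This can be arranged by setting an output bias.
- **(A2)** The singular values of $M_0=DG_{\psi_0}(0)^\top\sum_i(y_i-\bar y)\Phi_{\phi_0}(x_i)^\top$ satisfy $\lambda_1>\lambda_2\ge\dots\ge0$.

### 2.2 Reduction to a Single Neuron

Let $\hat w$ be a unit top eigenvector of

$$S_0=\begin{pmatrix}0&M_0^\top\\M_0&0\end{pmatrix}.$$

Consider the network with $d=1$ and $\sigma=\mathrm{id}$. Its hidden weights form a vector $w=(a,b)$. Its representations are the scalars $s_i=a^\top\Phi_\phi(x_i)$, and its decoder receives $z_i=s_ib$. For this network, (2) has a unique solution $\bar\theta$ with

$$\bar\theta(t)=(\omega_0,\,e^{\lambda_1t}\hat w)+O(e^{2\lambda_1t})\qquad(t\to-\infty), \tag{3}$$

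as shown in Appendix A.1. We call it the *one-neuron path*.

The path *fits* if it converges to a point of zero loss. It *fits regularly* if, in addition, the derivative of $\psi\mapsto(G_\psi(z_1),\dots,G_\psi(z_N))$ is onto at that point.

**Theorem 1.** *Suppose the one-neuron path fits, with final representations $s_i$. Put $v=W_0^\top\hat w/\|W_0^\top\hat w\|$.*

*(a) Let $\sigma=\mathrm{id}$ and $d\ge1$, and suppose the fit is regular or the network is analytic. Almost surely, training converges to zero loss for all small $\delta$, and the final representations satisfy $h_i\to s_iv$ as $\delta\to0$.*

*(b) Let $\sigma$ be any activation as above, suppose the fit is regular, and let $\eta>0$. With probability tending to one as $d\to\infty$, for all sufficiently small $\delta$ training converges to zero loss and $\max_i\|h_i-s_iv\|\le\eta$.*

With a linear decoder, the path cannot fit centered targets of rank two or more. We now turn to expressive decoders.

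## 3. Universality of the Line

### 3.1 Expressivity

We call the network *expressive* at $(\phi,\psi)$ if:

- **(E1)** The vectors $\Phi_\phi(x_1),\dots,\Phi_\phi(x_N)$ are linearly independent.
- **(E2)** For any $n\le N$ distinct points $z_1,\dots,z_n$, the derivative of $\psi\mapsto\big(G_\psi(z_j),DG_\psi(z_j)\big)_{j\le n}$ is onto.

This is the $N$-point form of the freedom assumed by van Rossem and Saxe: representations, outputs and decoder Jacobians can be adjusted independently.

Condition (E1) holds everywhere if the inputs are linearly independent and a skip connection includes them among the features. Condition (E2) holds everywhere if the decoder has an additive branch that is a trainable polynomial of degree $2N-1$, by Hermite interpolation. The rest of the architecture is unrestricted.

### 3.2 One Neuron Suffices

A symmetry of the data can keep two differently labeled points merged along the whole path. We remove such coincidences by perturbing the learning rates.

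For each open interval with rational endpoints and closure in $(0,L_0)$, fix a smooth function $\beta\ge0$ that is positive exactly on that interval. Enumerate as $(\beta_n,E_n)$ all pairs consisting of such a function and an element of a fixed basis of the symmetric matrices. Choose $c_n>0$ so that $\sum_nc_n\|\beta_nE_n\|_{C^2}$ is as small as desired, and at most $\frac12$. Set

$$P(\ell)=I+\sum_n\xi_nc_n\beta_n(\ell)E_n, \tag{4}$$

where the $\xi_n$ are independent and uniform on $(-1,1)$. The loss still decreases monotonically, and its critical points are unchanged.

**Theorem 2.** *Let the network be analytic. For almost every schedule (4), the one-neuron path is unbounded, or converges to a point where the network is not expressive, or fits. If it fits at an expressive point and the targets are distinct, it fits regularly.*

**Corollary 3.** *Let the network be analytic and everywhere expressive, with $\sigma=\mathrm{id}$ and any width $d$. For almost every schedule (4) and almost every $W_0$, one of the following holds.*

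1. *$\sup_t\|\theta_\delta(t)\|\to\infty$ as $\delta\to0$.*
2. *Training converges to zero loss for all small $\delta$, and the final representations converge to points on a line as $\delta\to0$.*

Repeated targets are allowed, so the corollary covers classification with any number of classes, subject to (A1) and (A2). If the targets are distinct and the path is bounded, Theorem 1(b) extends the collapse to wide layers with any admissible activation, such as tanh.

### 3.3 Intuition

When the first hidden dimension reaches unit size, the second is still a positive power of $\delta$. To catch up, it needs a residual that persists for a time of order $\log(1/\delta)$. A linear decoder supplies one. An expressive decoder instead bends the line through the targets, and the time this takes does not grow as $\delta\to0$.

The decoder can come to rest early only if two different targets share a representation. Such a state is unstable, since tilting the decoder and separating the points reinforce each other. This instability necessarily involves the encoder's weights. A small change in their learning rates therefore makes the path miss that state.

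## 4. Structure of the Final Representation

### 4.1 The Remaining Dimensions

The other dimensions stop growing when the residual disappears. Their final sizes record the spectrum of the task. Let $H=[h_1,\dots,h_N]$ hold the final representations, and let $\mathrm{sv}_k$ denote the $k$-th singular value.

**Theorem 4.** *Let $\sigma=\mathrm{id}$, suppose the path fits regularly, and let $k\le\min(d,\operatorname{rank}M_0)$. Almost surely, $\mathrm{sv}_k(H)=O(\delta^{1-\lambda_k/\lambda_1})$ as $\delta\to0$. If also $P\equiv I$ and $\Phi$ has no trainable parameters, then*

$$\mathrm{sv}_k(H)=\Theta\big(\delta^{\,1-\lambda_k/\lambda_1}\big).$$

The decoder enters these exponents only through its initial Jacobian. When $\lambda_2$ is close to $\lambda_1$, the collapse becomes visible only at very small $\delta$.

### 4.2 An $N$-Point Law

We now treat ordinary gradient flow. Let $\Phi(x)=x$, with linearly independent inputs and Gram matrix $K$. Let the targets be centered, and suppose $Y=[y_1,\dots,y_N]$ has a simple top singular value with unit left singular vector $u$. The principal scores are $\zeta_i=u^\top y_i$. Take the decoder

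$$G_\Psi(z)=z+\varepsilon\,\Psi\,\Gamma(z),\qquad\Psi(0)=0.$$

We call the smooth feature map $\Gamma$ *locally elastic with range $\varrho$* if:

- $\|\Gamma(z)\|=1$ on an open ball around the origin that contains the targets;
- $\Gamma(z)^\top\Gamma(z')=0$ whenever $\|z-z'\|>\varrho$.

Normalized bump functions on a fine grid are an example.

**Theorem 5.** *Let $P\equiv I$, and let $\Gamma$ be locally elastic with range $\varrho<\min_{i\ne j}|\zeta_i-\zeta_j|$. Suppose that the inputs are orthonormal or, more generally, that the one-neuron path for $\varepsilon=0$ converges to a point with outputs $u\zeta^\top$. Then the path fits regularly for all sufficiently small $\varepsilon>0$. For $\sigma=\mathrm{id}$ and any width, almost surely*

$$\lim_{\varepsilon\to0}\lim_{\delta\to0}\|h_i-h_j\|^2=\frac{(\zeta_i-\zeta_j)^2}{\sqrt{\zeta^\top K^{-1}\zeta}}. \tag{5}$$

For two inputs of equal norm, $\zeta^\top K^{-1}\zeta=\|y_2-y_1\|^2/\|x_2-x_1\|^2$. The right side of (5) is then (1) with $\tau_h=\tau_y$.

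For more points the laws disagree. Take orthonormal inputs, and let the targets be a regular simplex stretched slightly along a generic direction. Law (1) makes all distances nearly equal, for any choice of its constants. In (5), the largest distance is at least $N-1$ times the smallest.

An arbitrarily weak nonlinearity is responsible. At $\varepsilon=0$, zero loss forces $\mathrm{sv}_k(H)\ge\mathrm{sv}_k(Y)/\|B\|$, so bounded weights must retain every target dimension.

Regular fitting is also stable under small perturbations (Appendix A.2). The collapse therefore persists for nearly orthonormal inputs and for schedules close to $I$. It persists if $\Gamma$ is replaced by a polynomial approximation, with small multiples of all monomials of degree at most $2N-1$ appended. Hence the second alternative of Corollary 3 occurs for targets of every rank.

## 5. Conclusion

We have shown that small initial Jacobians and expressive maps, the two premises of the two-point theory, can together confine a whole dataset to one hidden dimension. In the setting of Corollary 3, this is the only outcome with bounded weights. The dimension learned in this limit then reflects neither the number of classes nor the intrinsic dimension of the data.

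The analysis does not cover a ReLU activation at the chosen layer, or deep networks in which all layers shrink together. These are the main experimental settings of van Rossem and Saxe. It remains open which decoders rule out divergence, and whether generic data can replace generic learning rates in Theorem 2.

## A. Details of the Proofs

Write (2) as $\dot\theta=V(\theta)=-\mathcal P\nabla L$, where $\frac12I\preceq\mathcal P\preceq2I$. Then

$$-\dot L\ge\tfrac12\|\dot\theta\|^2,\qquad-\dot L\ge\tfrac14\|\nabla L\|\,\|\dot\theta\|. \tag{6}$$

In particular, solutions exist for all positive times. Put $\lambda=\lambda_1$ and $\theta_0=(\omega_0,0)$. Parameters carry the Euclidean norm.

### A.1 Leaving the Origin

By (A1), $\omega_0$ minimizes $L(\cdot,0)$. The loss has no term linear in $W$, and its quadratic term in $W$ at $\omega_0$ is $-\langle M_0,BA\rangle$. So $\theta_0$ is critical, and $J_0=DV(\theta_0)$ is symmetric and block diagonal. It is negative semidefinite on $\omega$ and acts as $W\mapsto S_0W$. Hence $J_0\preceq\lambda I$.

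On each ball around $\theta_0$, the first two derivatives of $V$ are bounded independently of $d$. Indeed, the derivatives of the entrywise map $\sigma$ are entrywise products, and $\|g\odot g'\|\le\|g\|\|g'\|$. On such a ball,

$$\|DV(\theta)-J_0\|\le C\|\theta-\theta_0\|. \tag{7}$$

**Construction of the path.** For the one-neuron network, put $\mathcal N(\vartheta)=V(\theta_0+\vartheta)-J_0\vartheta$. We seek $\bar\theta=\theta_0+e^{\lambda t}\eta(t)$ with

$$\eta(t)=(0,\hat w)+\int_{-\infty}^te^{(J_0-\lambda)(t-s)}\,e^{-\lambda s}\,\mathcal N\big(e^{\lambda s}\eta(s)\big)\,ds.$$

For $\|\eta\|\le2$, both the integrand and its Lipschitz constant in $\eta$ are $O(e^{\lambda s})$. The right side is therefore a contraction on the continuous functions on $(-\infty,t_0]$ bounded by $2$, once $t_0$ is sufficiently negative. Its fixed point gives (3).

The difference $\Delta$ of two solutions satisfying (3) obeys $\frac d{dt}\|\Delta\|\le(\lambda+Ce^{\lambda t})\|\Delta\|$. Since $e^{-\lambda t}\|\Delta\|\to0$ as $t\to-\infty$, it vanishes. By dominated convergence, the fixed point depends continuously on $V$ in $C^2_{\rm loc}$, among models satisfying our assumptions. So does $\bar\theta(t)$ for each $t$.

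**Tracking the path.** Write $\bar\theta=(\bar\omega,w)$ and $\bar\theta^v=(\bar\omega,wv^\top)$. The latter solves (2) at width $d$ when $\sigma=\mathrm{id}$. Define $T_\delta$ by $\delta\|W_0^\top\hat w\|e^{\lambda T_\delta}=1$. Put $\nu=0$ if $\sigma=\mathrm{id}$, and $\nu=\|v\|_\infty$ otherwise.

**Lemma 6.** *Fix $T\ge0$.*

*(i) For small $\delta$ and $-T_\delta\le t\le T$, we have $\|\theta_\delta(T_\delta+t)-\theta_0\|\le C'e^{\lambda t}$, with $C'$ independent of $\delta$.*

*(ii) There is $C_T$, independent of $d$ and $W_0$, such that if $C_T\nu<1$ then*

$$\limsup_{\delta\to0}\|\theta_\delta(T_\delta+T)-\bar\theta^v(T)\|\le C_T\nu.$$

*Proof.* (i) Let $\rho(t)$ be the distance in question, and put $c=\|W_0\|/\|W_0^\top\hat w\|$. Then $\rho=ce^{\lambda t}$ at $t=-T_\delta$, and $\dot\rho\le\lambda\rho+C\rho^2$ while $\rho\le1$. A continuity argument gives $\rho\le2ce^{\lambda t}$ up to a sufficiently negative time $t_1$ that is independent of $\delta$. On $[t_1,T]$, the first inequality in (6) bounds $\rho$.

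(ii) Put $\Delta(t)=\theta_\delta(T_\delta+t)-\bar\theta^v(t)$. By (A2), $\delta e^{S_0(T_\delta+s)}W_0\to e^{\lambda s}\hat wv^\top$ for fixed $s$. Duhamel's formula, part (i) and (3) then give

$$\limsup_{\delta\to0}\|\Delta(s)\|=O(e^{2\lambda s})\qquad(s\to-\infty).$$

At $\bar\theta^v(t)$, the preactivation of datapoint $i$ is $s_i(t)v$. For $t\le T$, replacing the identity by $\sigma$ changes the hidden vector by $O(\nu\|w\|^2)$. It changes the activation's Jacobian by $O(\nu\|w\|)$, and in the gradient this Jacobian is always multiplied by $B$. Thus $\bar\theta^v$ solves (2) up to an error $O(\nu e^{2\lambda t})$.

As long as $\|\Delta\|\le e^{\lambda t}$ and $t\le T$, (7) gives

$$\tfrac d{dt}\|\Delta\|\le(\lambda+Ce^{\lambda t})\|\Delta\|+C\nu e^{2\lambda t}.$$

By Grönwall's inequality, $e^{-\lambda t}\|\Delta(t)\|\le C_1\big(e^{-\lambda s}\|\Delta(s)\|+\nu\big)$, with $C_1$ independent of $s$, $d$ and $W_0$. If $C_1\nu<1$, this maintains $\|\Delta\|<e^{\lambda t}$ on $[s,T]$ for very negative $s$ and small $\delta$. Let $\delta\to0$ and then $s\to-\infty$, and take $C_T=C_1e^{\lambda T}$. ∎

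### A.2 Proof of Theorem 1

We use a standard trapping argument. Suppose $\|\nabla L\|\ge cL^\alpha$ on a ball of radius $2\rho$, with $\frac12\le\alpha<1$. By (6), a solution that has loss $\ell$ at some time travels a further distance of at most $C\ell^{1-\alpha}$ while it stays in the ball. If it enters the concentric ball of radius $\rho$ with small enough loss, it is therefore trapped and converges to zero loss. For $\alpha=\frac12$, the loss decays exponentially.

Center the ball at $\bar\theta^v(\infty)$. If the fit is regular and $\rho$ and $\nu$ are small, then $\psi$ and the decoder inputs stay near their limiting one-neuron values throughout the ball. Surjectivity gives $\|\nabla_\psi L\|\ge cL^{1/2}$ there. Also $L^{1/2}\le C(\|\theta-\bar\theta^v(\infty)\|+\nu)$. All these constants are independent of $d$.

For large $T$ and then small $\nu$, Lemma 6 shows that the solution is trapped, with

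$$\limsup_{\delta\to0}\|\theta_\delta(\infty)-\bar\theta^v(\infty)\|\le C\big(\|\bar\theta(T)-\bar\theta(\infty)\|+(C_T+1)\nu\big).$$

The representations at $\bar\theta^v(\infty)$ are $s_iv+O(\nu)$. Taking $\nu=0$ and $T\to\infty$ proves (a) for regular fits. Part (b) follows because $v$ is uniform on the sphere, so $\|v\|_\infty\to0$ in probability.

If the network is analytic and $\sigma=\mathrm{id}$, the Łojasiewicz gradient inequality supplies $\|\nabla L\|\ge cL^\alpha$ near the zero $\bar\theta^v(\infty)$, for some $\alpha<1$. The same argument completes (a). ∎

**Stability of regular fitting.** Perturb the data, perturb $\Phi$ and $G$ in $C^3_{\rm loc}$, and perturb $P$ in $C^2$, while keeping the assumptions of Section 2.1. The bound $\|\nabla_\psi L\|\ge cL^{1/2}$ persists near the old endpoint. At a fixed large time, the new path is near that endpoint and has small loss, by the continuity in A.1. It is therefore trapped and fits regularly.

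### A.3 Critical Points of the One-Neuron Network

At a critical point, $J=DV=-\mathcal P\nabla^2L$ is self-adjoint for the inner product defined by $\mathcal P^{-1}$. Let $\mu$ denote its largest eigenvalue.

**Lemma 7.** *At an expressive critical point with $0<L<L_0$, we have $\mu>0$. Every eigenvector $\chi$ for $\mu$ has a nonzero $a$-component $\chi_a$.*

*Proof.* Since $L<L_0$, the outputs are not all equal, so $b\ne0$. Group the datapoints into clusters with equal $s_i$, or equivalently equal $z_i$. By (E2) and $\nabla_\psi L=0$, the residuals sum to zero within each cluster.

Write $L=\tilde L(s,b,\psi)$. By (E1), the Jacobian $\mathcal J$ of $\theta\mapsto(s,b,\psi)$ is onto. Hence $\tilde L$ is also critical, and $\nabla^2L=\mathcal J^\top\nabla^2\tilde L\,\mathcal J$.

Choose $j$ with $r_j\ne0$. By (E2), there is a direction $\psi'$ with $\partial_{\psi'}G(z_i)=0$ for all $i$ and $\partial_{\psi'}DG(z_j)\,b=r_j$. Then

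$$\partial_{\psi'}^2\tilde L=-\sum_ir_i^\top\partial^2_{\psi'}G(z_i)=0,\qquad\partial_{\psi'}\partial_{s_j}\tilde L=-\|r_j\|^2\ne0,$$

where the first sum vanishes cluster by cluster. The Hessian is therefore indefinite, and $\mu>0$.

Suppose $J\chi=\mu\chi$ with $\chi\ne0$ and $\chi_a=0$. Put $g=\nabla^2\tilde L\,\mathcal J\chi$. The $a$-component of the eigenvalue equation gives $\sum_ig_{s_i}\Phi_\phi(x_i)=0$, so every $g_{s_i}$ vanishes by (E1). The $\phi$-component then gives $\mu\chi_\phi=-\sum_ig_{s_i}\nabla_\phi s_i=0$.

Moving along $\chi$ thus leaves $s$ unchanged, so each cluster keeps a common output. That output is already the mean of the cluster's targets, so the loss cannot decrease. Hence $\chi^\top\nabla^2L\,\chi\ge0$. But this quantity equals $-\mu\chi^\top\mathcal P^{-1}\chi<0$, a contradiction. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

A bounded trajectory converges if $L$ is analytic, $-\dot L\ge c\|\nabla L\|\|\dot\theta\|$, and $\dot L=0$ implies $\dot\theta=0$ (Absil, Mahony and Andrews, 2005, Theorem 2.2). By (6), a bounded path therefore converges to a critical point $\theta_*$. Its loss strictly decreases, so $L(\theta_*)<L_0$.

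Call $\xi=(\xi_n)$ *bad* if the path converges to an expressive point of positive loss. We must show that bad schedules have probability zero.

Let $\mathcal B_n$ be the set of $\xi$ for which the path converges to a critical point $\theta_*$ satisfying

$$L(\theta_*)<\min\operatorname{supp}\beta_n,\qquad\limsup_{t\to\infty}\tfrac1t\log\|\partial_{\xi_n}\bar\theta(t)\|\ge\mu(\theta_*)>0.$$

The derivative exists, because $\xi_n$ does not affect the path until the loss reaches $\operatorname{supp}\beta_n$. The path and this derivative are continuous in $(t,\xi)$, so $\mathcal B_n$ is Borel. We show that every bad $\xi$ lies in some $\mathcal B_n$, and that each $\mathcal B_n$ is null.

**Step 1: $\nabla_aL$ is nonzero at arbitrarily late times.** Suppose instead that it vanishes along the path on $[T,\infty)$. There the path solves ordinary gradient flow, whose solutions are analytic in time. Continue that solution slightly before $T$. By analyticity, $\nabla_aL$ still vanishes along it. It therefore also solves (2), and it equals the path by uniqueness.

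It follows that $\nabla_aL$ vanishes for all times. Then $a$ is constant, which contradicts (3), since $\hat w$ has a nonzero $a$-component.

**Step 2: every bad $\xi$ lies in some $\mathcal B_n$.** Use the norm in which $J=DV(\theta_*)$ is self-adjoint, and let $\Pi$ be the orthogonal projection onto its top eigenspace. Take $\chi$ from Lemma 7. Let $\chi'$ have $a$-component $\chi_a$ and all other components zero. Its inner product with $\chi$ is $\chi_a^\top P^{-1}\chi_a>0$. So, for some $\gamma>0$, it lies in the open cone

$$\mathcal C=\{\eta:\|(I-\Pi)\eta\|<\gamma\|\Pi\eta\|\}.$$

The variational equation along the path is $\dot\eta=(J+\mathcal E(t))\eta$, with $\mathcal E(t)\to0$. If $g>0$ is the spectral gap below $\mu$, then

$$\tfrac d{dt}\|\Pi\eta\|\ge\mu\|\Pi\eta\|-\|\mathcal E\|\|\eta\|,$$

$$\tfrac d{dt}\|(I-\Pi)\eta\|\le(\mu-g)\|(I-\Pi)\eta\|+\|\mathcal E\|\|\eta\|.$$

After some time $t_0$, the flow thus points strictly into $\mathcal C$ at its nonzero boundary points. Solutions in $\mathcal C$ stay there and have exponential growth rate at least $\mu$.

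By Step 1, choose $t_1>t_0$ with $\nabla_aL(\bar\theta(t_1))\ne0$. Choose a symmetric matrix $E$ with $-E\nabla_aL(\bar\theta(t_1))=\chi_a$. Let $\beta$ be the bump of a short rational interval around $L(\bar\theta(t_1))$, with support above $L(\theta_*)$. The path crosses this interval during a time interval $(t_-,t_+)$ around $t_1$.

The derivative $\eta$ of the path in the schedule direction $\beta E$ vanishes before $t_-$. It solves the variational equation with forcing $-\beta(L)E\nabla_aL$ in the $a$-component. As the interval shrinks,

$$\frac{\eta(t_+)}{\int_{t_-}^{t_+}\beta(L)\,dt}\longrightarrow\chi'.$$

For a short enough interval, $\eta(t_+)\in\mathcal C$, so $\eta$ has growth rate at least $\mu$. Expanding $E$ in the basis writes $\eta$ as a finite combination of derivatives $\partial_{\xi_n}\bar\theta$ with $\beta_n=\beta$. One of them has upper growth rate at least $\mu$, so $\xi\in\mathcal B_n$.

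**Step 3: each $\mathcal B_n$ is null.** Fix all coordinates except $\xi_n$. On $\Omega=\{L<\min\operatorname{supp}\beta_n\}$, the field $V$ does not depend on $\xi_n$.

Take a critical point in $\Omega$ with $\mu>0$. Let $J$ be its linearization and $\kappa$ the least positive eigenvalue of $J$. In the norm making $J$ self-adjoint, choose an open ball $\mathcal U\subset\Omega$ around the point such that:

- $\|DV-J\|\le\kappa/8$ on $\mathcal U$;
- every critical point in $\mathcal U$ has $\mu>\kappa/2$.

Countably many such balls cover all these critical points. For one of them and an integer $T$, let $Z$ be the set of values of $\xi_n$ whose path stays in $\mathcal U$ for $t\ge T$.

The difference $\Delta$ of two paths from $Z$ satisfies $\dot\Delta=(J+\mathcal E)\Delta$ for $t\ge T$, with $\|\mathcal E\|\le\kappa/8$. Split $\Delta=\Delta_++\Delta_-$ along the positive and nonpositive eigenspaces of $J$, and put $Q=\|\Delta_+\|^2-\|\Delta_-\|^2$. Whenever $Q>0$,

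$$\dot Q\ge2\kappa\|\Delta_+\|^2-\tfrac\kappa4\|\Delta\|^2\ge\kappa Q.$$

Since $\Delta$ is bounded, $Q\le0$ for all $t\ge T$. It follows that $\frac d{dt}\|\Delta_-\|^2\le\frac\kappa2\|\Delta_-\|^2$, and hence

$$\|\Delta(t)\|\le\sqrt2\,e^{\kappa(t-T)/4}\|\Delta(T)\|.$$

At a non-isolated point of $Z$, taking difference quotients shows that $\partial_{\xi_n}\bar\theta$ has growth rate at most $\kappa/4$. A member of $\mathcal B_n$ with limit in $\mathcal U$ has upper growth rate above $\kappa/2$. It is therefore an isolated point of one of the countably many sets $Z$.

Thus every section of $\mathcal B_n$ in the coordinate $\xi_n$ is countable. By Fubini's theorem, $\mathcal B_n$ is null.

Finally, at zero loss distinct targets force distinct $z_i$, so (E2) makes the fit regular. This proves Theorem 2.

For Corollary 3, an unbounded path gives the first alternative, by Lemma 6(ii) with $\nu=0$ and $T$ arbitrary. A fitting path gives the second, by Theorem 1(a). ∎

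### A.5 Proof of Theorem 4

For $\sigma=\mathrm{id}$, the hidden weights satisfy $\dot W=S(t)W$, where

$$S=\begin{pmatrix}0&PM^\top\\M&0\end{pmatrix},\qquad M=\sum_iDG_\psi(Bh_i)^\top r_i\,\Phi_\phi(x_i)^\top.$$

Lemma 6(i) controls $S-S_0$ before the escape. Afterwards $\|S\|\le C\sqrt L$, and the loss decays exponentially once the solution is trapped. So, for every $T'>0$ and uniformly in small $\delta$,

$$\int_0^{T_\delta-T'}\|S-S_0\|\,dt\le Ce^{-\lambda T'},\qquad\int_{T_\delta-T'}^\infty\|S\|\,dt\le C(T'). \tag{8}$$

The exterior power $X=\wedge^kW$ has operator norm $\prod_{j\le k}\mathrm{sv}_j(W)$. It satisfies $\dot X=S^{[k]}X$, where the additive compound $S^{[k]}$ is linear in $S$ and has norm at most $k\|S\|$.

Put $\Lambda=\lambda_1+\dots+\lambda_k$. The matrix $S_0^{[k]}-\Lambda$ is symmetric and negative semidefinite. Its kernel contains the wedge of the top $k$ eigenvectors of $S_0$. Almost surely, $\wedge^kW_0$ has a nonzero component along this wedge. Hence

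$$X_0(t)=e^{(S_0^{[k]}-\Lambda)t}\wedge^kW_0$$

has norm between two positive constants for all $t\ge0$.

By Duhamel's formula and the first bound in (8), $\delta^{-k}e^{-\Lambda t}X(t)$ differs from $X_0(t)$ by $O(e^{-\lambda T'})$ at $t=T_\delta-T'$. Fix $T'$ large. By the second bound, $\|X\|$ afterwards changes by a factor bounded above and below. Therefore

$$\prod_{j\le k}\mathrm{sv}_j(W(\infty))=\Theta(\delta^ke^{\Lambda T_\delta})=\Theta(\delta^{k-\Lambda/\lambda}).$$

Dividing the estimates for $k$ and $k-1$ gives $\mathrm{sv}_k(W(\infty))=\Theta(\delta^{1-\lambda_k/\lambda})$. We have $H=AF$, where the feature matrix $F$ is bounded, so the upper bound follows.

Now let $P\equiv I$ and let $F$ be fixed. Then $AA^\top-B^\top B$ is conserved, so $W^\top W=2AA^\top+O(\delta^2)$. The rows of $A$ move only within the column space of $F$, so $A=HF^++O(\delta)$. Hence $\mathrm{sv}_k(W)\le C\,\mathrm{sv}_k(H)+C\delta$. Since $\lambda_k>0$, the last term is negligible. ∎

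### A.6 Proof of Theorem 5

Let $\varsigma_1>\varsigma_2$ be the top singular values of $Y$. For orthonormal inputs and $\varepsilon=0$, the path is, up to sign,

$$b=\rho u,\qquad s=\rho\zeta/\varsigma_1,\qquad\dot\rho=\rho(\varsigma_1-\rho^2).$$

Its outputs converge to $u\zeta^\top$, so it suffices to treat the general hypothesis.

For every $\varepsilon$, the flow conserves $\|a\|^2-\|b\|^2$ and the component of $a$ orthogonal to the inputs. Both tend to zero as $t\to-\infty$. So $w$ stays on the manifold

$$\mathcal M=\{(a,b):a\in\operatorname{span}(x_i),\ \|a\|=\|b\|\ne0\}.$$

Let $w^*$ be the endpoint for $\varepsilon=0$. Put $z_i^*=\zeta_iu$ and $R=Y-u\zeta^\top$, with columns $R_i$. Then $R^\top b^*=0$, $Rs^*=0$ and $\|R\|_{\rm op}=\varsigma_2$.

In the variable $U=\varepsilon\Psi$, the dynamics is the fast-slow system

$$\dot w=-\nabla_wL(w,U),\qquad\dot U=\varepsilon^2\sum_ir_i\Gamma(z_i)^\top.$$

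**The slow solution.** For $0\le\tau\le1$, put $U_\tau=\tau\sum_iR_i\Gamma(z_i^*)^\top$. Near $z_i^*$, the corresponding decoder is

$$z\mapsto z+\tau R_ik_i(z),\qquad k_i(z)=\Gamma(z_i^*)^\top\Gamma(z).$$

By Cauchy–Schwarz, $k_i$ has a local maximum of value $1$ at $z_i^*$. At $(w^*,U_\tau)$, the decoder Jacobians are therefore $I$ and the residual matrix is $(1-\tau)R$. Since $R^\top b^*=0$ and $Rs^*=0$, the point $w^*$ is an equilibrium of the fast equation for every $\tau$. The slow equation at $w^*$ is solved by $U_\tau$ with $\dot\tau=\varepsilon^2(1-\tau)$.

**Stability of the fast equilibrium.** Consider a variation $(s',b')$, and put $Z'=b^*s'^\top+b's^{*\top}$, with columns $z_i'$. The second variation of the loss at $(w^*,U_\tau)$ is

$$\|Z'\|_F^2-2(1-\tau)\,b'^\top Rs'-\tau(1-\tau)\sum_i\|R_i\|^2\,D^2k_i(z_i^*)[z_i',z_i'].$$

The last term contributes a nonnegative amount, because $D^2k_i(z_i^*)\preceq0$. Let $b'_\perp$ and $s'_\perp$ be the components orthogonal to $b^*$ and $s^*$. Since $\|b^*\|\|s^*\|=\varsigma_1$,

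$$2|b'^\top Rs'|\le\frac{\varsigma_2}{\varsigma_1}\Big(\|s^*\|^2\|b'_\perp\|^2+\|b^*\|^2\|s'_\perp\|^2\Big)\le\frac{\varsigma_2}{\varsigma_1}\|Z'\|_F^2.$$

The second variation is thus at least $(1-\varsigma_2/\varsigma_1)\|Z'\|_F^2$. For variations of $a$ within the span of the inputs, $Z'$ vanishes only along $(a^*,-b^*)$, which is not tangent to $\mathcal M$. So $w^*$ is exponentially stable on $\mathcal M$, uniformly in $\tau\in[0,1]$.

We now apply Tikhonov's theorem (Khalil, 2002, Chapter 11). For a smooth fast-slow system, suppose the fast equilibria are uniformly exponentially stable along a compact piece of the slow solution. If the fast variable starts close enough to its equilibrium and the initial slow variable converges, then the solution converges to the slow solution at each positive slow time in that piece.

At a large fixed time, $w$ is close to $w^*$ and $U\to0$ as $\varepsilon\to0$, by the continuity in A.1. The theorem applies, and $\tau\to1$ along the slow solution. Hence the path enters any prescribed neighborhood of $(w^*,U_1)$ once $\varepsilon$ is small enough.

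**Convergence.** At $(w^*,U_1)$ the residual vanishes, and its derivative in $w$ is $-Z'$, which is injective on the tangent space of $\mathcal M$. So on a neighborhood independent of $\varepsilon$,

$$\|w-w^*\|\le C\big(\|r\|+\|U-U_1\|\big). \tag{9}$$

We may also assume that the vectors $\Gamma(z_i)$ are orthonormal there. Then $\dot L\le-\|\nabla_\Psi L\|^2=-\varepsilon^2\|r\|^2$ and $\|\dot U\|=\varepsilon^2\|r\|$. From an entry time $t_1$, the residual decays at rate at least $\varepsilon^2$, and $U$ moves by at most $\|r(t_1)\|$.

Together with (9), this shows that a path entering close enough to $(w^*,U_1)$ stays arbitrarily close to it. Since $\|\dot w\|\le C\|r\|$ is integrable, the path converges to zero loss. The fit is regular, because the $\Gamma(z_i)$ are orthonormal. Its final weights $w$ tend to $w^*$ as $\varepsilon\to0$.

Finally, $s^*=\pm\zeta/\|b^*\|$ and $\|b^*\|^2=\|a^*\|^2=s^{*\top}K^{-1}s^*$. Hence $\|b^*\|^4=\zeta^\top K^{-1}\zeta$, and Theorem 1(a) gives (5). ∎
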